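\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\agg}{\mathcal{A}}
\newcommand{\cl}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CG}{CG}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{The Aggregation Closure is Hard for Packing and Covering Integer Programs with a Fixed Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pashkovich, Poirrier and Pulyassary proved that the aggregation closure of a packing or covering integer program is a polyhedron. We ask whether it is polyhedral \emph{uniformly in the right-hand side}, as the integer hull and the Chv\'atal-Gomory closure are. It is not: for one $2\times5$ matrix, the number of facets grows at least linearly with the right-hand side. Moreover, there is a single matrix for which membership in the closure is coNP-complete. These phenomena are confined to a bounded distance from the coordinate hyperplanes, beyond which the aggregation closure agrees with the Chv\'atal-Gomory closure. For every $k$, we also show that membership in the $k$-aggregation closure is coNP-complete in fixed dimension.
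\end{abstract}

\parskip 0.6\baselineskip
\parindent 0cm

\section{Introduction}

Let $A\in\Z^{m\times n}$ be nonnegative and let $b\in\Z^m$ be positive. The feasible solutions of a \emph{packing} integer program are the integer points of
\[
Q_b=\{x\in\R^n : x\geq0 \text{ and } Ax\leq b\}.
\]
Each $\lambda\in\R^m_+$ gives an \emph{aggregation} $Q_b^\lambda=\{x\in\R^n : x\geq0,\ \lambda^TAx\leq\lambda^Tb\}$, and the \emph{aggregation closure} is
\[
\agg(Q_b)=\bigcap_{\lambda\in\R^m_+}\conv(Q_b^\lambda\cap\Z^n).
\]
Imposing $k$ aggregated inequalities at a time gives the \emph{$k$-aggregation closure} $\agg_k(Q_b)$. For \emph{covering} integer programs, $Ax\leq b$ is replaced by $Ax\geq b$.

These closures were defined by Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{Bodur}, and a version for binary programs appears in Fischetti and Lodi~\cite{FL}. Bodur et al.\ proved polyhedrality when all entries of $A$ are positive. Pashkovich, Poirrier and Pulyassary~\cite{PPP} removed this assumption. Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ} and Zhu~\cite{Zhu} gave independent proofs, which also apply to non-polyhedral sets.

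The classical polyhedra of integer programming have a stronger property than polyhedrality. Wolsey~\cite{Wolsey} showed that finitely many normal vectors, depending only on $A$, describe the integer hull of $Q_b$ for all $b$; see also~\cite{CGST}. The same holds for the Chv\'atal-Gomory closure $\CG(Q_b)$~\cite[Chapter~23]{Schrijver}. The aggregation closure lies between the two:
\[
\conv(Q_b\cap\Z^n)\subseteq\agg(Q_b)\subseteq\CG(Q_b).
\]
Is its complexity also bounded in terms of $A$ alone? To our knowledge, this question has not been raised before.

We show that the answer is negative, both for packing and for covering. With two rows and five variables, the number of facets can be exponential in the encoding length of $b$ (Theorem~\ref{thm:facets}). Two rows are the fewest possible, since with one row the closure is the integer hull. Our main result is that the closures of a fixed matrix can encode any Diophantine equation (Theorem~\ref{thm:dioph}). As a consequence, there is one matrix for which membership in the closure is coNP-complete and linear optimization over it is NP-hard (Theorem~\ref{thm:hard}). The integer programs themselves are solvable in polynomial time~\cite{Lenstra}, so the relaxation is harder than the problem it relaxes, unless $\mathrm{P}=\mathrm{NP}$. On the positive side, aggregation cuts improve on Chv\'atal-Gomory cuts only within a distance from the coordinate hyperplanes that depends on $A$ alone (Theorem~\ref{thm:deep}).

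Separation is known to be NP-hard for the Chv\'atal-Gomory closure~\cite{Eisenbrand} and for the split closure~\cite{CL}, but only when the dimension grows. In fixed dimension, Bockmayr and Eisenbrand~\cite{BE} compute the former in polynomial time. Bhardwaj and Narayanan~\cite{BN} recently showed that the latter can have exponentially many facets in dimension three, for matrices with growing entries, and yet can be separated in polynomial time in every fixed dimension. Our lower bounds hold when the entire matrix is fixed.

\section{Our Technique}

The finiteness argument of Bodur et al.\ uses a box whose size grows with $b$, and that of Pashkovich et al.\ applies Dickson's lemma to one program at a time. Neither compares different right-hand sides. We exploit the fact that, when $b$ is large, one row can usefully be weighted far more heavily than another. In our small example, each facet requires its own range for the ratio of the two multipliers.

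For the main result, we treat the multipliers as the unknowns of a system of equations. First, we pass to a face of $Q_b$, which lets us exempt some constraints from aggregation. Second, we view the aggregated inequality as the capacity constraint of a bin, where the sizes of bins and items are linear in the multipliers. We construct a point that is cut off exactly when certain pairs of bins hold too few items. Third, we observe that the number of items fitting in a bin is a rounded quotient of linear forms. Comparing such quotients expresses both integrality and multiplication. The last step is in the spirit of Lipshitz's work on addition and divisibility~\cite{Lipshitz}, and hardness then comes from the theorem of Manders and Adleman~\cite{MA}.

\section{Packing Integer Programs}\label{sect:packing}

We write $e_j$ for the unit vectors and $\one$ for the all-ones vector. We start with the number of facets.

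\begin{theorem}\label{thm:facets}
Let $B\geq3$ be an integer, and let
\[
A=\begin{pmatrix}2&2&0&1&1\\4&0&4&1&3\end{pmatrix},\qquad
b=\begin{pmatrix}2B\\4B+3\end{pmatrix}.
\]
Then $\agg(Q_b)$ has at least $\lfloor(B-1)/2\rfloor$ facets, and at least that many aggregations are needed to define it.
\end{theorem}

Name the variables $(u,x,z,y_1,y_2)$, and define
\[
\sigma:=2B-2u-2x-y_1-y_2,\qquad f:=2z-2x-y_1.
\]
The slacks of the two rows are $\sigma$ and $3+2\sigma-2f-y_1-y_2$. Up to scaling, the nontrivial aggregated inequalities are therefore
\begin{equation}\label{eq:T}
2f+y_1+y_2\leq3+2T\sigma,\qquad 1\leq T\leq\infty,
\end{equation}
where $T=\infty$ stands for $\sigma\geq0$. For integers $1\leq j\leq(B-1)/2$, consider
\begin{equation}\label{eq:cut}
f\leq(2j+1)\sigma+x/j.
\end{equation}

\begin{lemma}\label{lem:valid}
Inequality~\eqref{eq:cut} is valid for $\agg(Q_b)$.
\end{lemma}
\begin{proof}
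Take a nonnegative integer point satisfying~\eqref{eq:T} with $T=2j+\frac12$, and put $t:=f-(2j+1)\sigma$. We must show $x\geq jt$, so assume $t\geq1$. Inequality~\eqref{eq:T} reads $2t+\sigma+y_1+y_2\leq3$. Its left-hand side is even, so
\[
2t+\sigma+y_1+y_2\leq2.
\]
Thus $\sigma\leq0$. If $\sigma=0$, then $y_1=0$ and $1=t=2z-2x$, which is impossible. So $\ell:=-\sigma\geq1$ and $2t+y_1\leq2+\ell$. This gives $t\leq\ell$ and $y_1-1\leq\ell-t$. Hence
\[
2x\geq-f-y_1=2jt+(2j+1)(\ell-t)-y_1\geq2jt-1,
\]
and $x\geq jt$ by integrality.
\end{proof}

\begin{lemma}\label{lem:facet}
Inequality~\eqref{eq:cut} defines a facet of $\agg(Q_b)$. The integer hull of an aggregation satisfies~\eqref{eq:cut} for at most one $j$.
\end{lemma}
\begin{proof}
Given $T$, write $N:=\min\{\lfloor T\rfloor,2B-1\}=2i+\nu$ with $\nu\in\{0,1\}$. Consider the following nonnegative integer points.
\[
\begin{array}{c|ccccc|cc}
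 &u&x&z&y_1&y_2&\sigma&f\\\hline
o^0&B&0&0&0&0&0&0\\
o^1&B-1&0&1&2&0&0&0\\
o^2&B-1&0&0&0&2&0&0\\
q&B-1&1&1&0&0&0&0\\
p^+&B-1&0&i+1&1-\nu&\nu&1&N+1\\
p^-&B-i&i&0&\nu&1-\nu&-1&-N
\end{array}
\]
The first five satisfy~\eqref{eq:T}, and so does $p^-$ if $N<2B-1$. If the integer hull satisfies~\eqref{eq:cut}, then $p^+$ gives $N\leq2j$, and then $p^-$ gives $N\geq2j+1-i/j\geq2j$. This proves the second claim.

For the first claim, use $(\sigma,x,y_1,y_2,f)$ as affine coordinates. Consider any point satisfying~\eqref{eq:cut} with equality and such that
\[
0<\sigma<\sigma_0,\qquad 2j^2\sigma<x<(2j^2+1)\sigma,\qquad \tfrac14<y_1,y_2<\tfrac34,
\]
where $\sigma_0$ is small. These points form a four-dimensional set and $\agg(Q_b)$ is full-dimensional, so it suffices to show that they lie in the integer hull for every $T$. They satisfy $0<f<(4j+2)\sigma\leq2B\sigma$. For every integer $i\geq1$, they also satisfy
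\[
(2i+1)\sigma+x/i-f=(i-j)(2ij\sigma-x)/(ij)\geq0.
\]
If $N=2B-1$, let $\mu:=0$. Otherwise, let $\mu:=f$ if $i=0$ and $\mu:=x/i$ if $i\geq1$. In all cases, $(N+1)\sigma+\mu\geq f$.

Give $p^-$, $p^+$ and $q$ the weights $\mu$, $\sigma+\mu$ and $x-i\mu$. These weights are nonnegative and tend to zero with $\sigma$, uniformly in $T$. So, for small $\sigma_0$, the remaining weight can be spread over $o^0,o^1,o^2$ to produce the required $y_1$ and $y_2$. The resulting convex combination has the required $\sigma$ and $x$, and its last coordinate is $(N+1)\sigma+\mu\geq f$. Finally, we lower $z$ to $(f+2x+y_1)/2\geq0$, which keeps the point in the integer hull.
\end{proof}

A facet-defining inequality of a full-dimensional intersection of finitely many polyhedra is valid for one of them. Theorem~\ref{thm:facets} follows.

\bigskip
We now turn to the main result.

\begin{definition}
A \emph{Diophantine system} $\Sigma$ has unknowns $z_1,\ldots,z_s$ and a parameter $D$. It consists of linear equations $\sum_jc_jz_j+c'+c''D=0$ with integer coefficients, one of which is $z_1=1$, and of equations $z_l=z_j^2$. A \emph{$D$-solution} is an integer solution with $0\leq z_j<D$ for all $j$.
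\end{definition}

Since $2pq=(p+q)^2-p^2-q^2$, every polynomial equation over $\Z_+$ can be put in this form by adding unknowns.

\begin{theorem}\label{thm:dioph}
Given a Diophantine system $\Sigma$, one can compute a matrix $A$ with positive integer entries, integer vectors $b^0,b^1$, a vector $w(D)$ of rational functions and a number $D_0$ with the following property. For every integer $D\geq D_0$, the vector $b=b^0+Db^1$ is positive, and
\[
w(D)\notin\agg(Q_b)\quad\Longleftrightarrow\quad\Sigma\text{ has a $D$-solution.}
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
There is a matrix $A$ with positive integer entries for which it is coNP-complete to decide, given $b$ and a rational point $w$, whether $w\in\agg(Q_b)$. For this matrix, linear optimization over $\agg(Q_b)$ is NP-hard under Turing reductions.
\end{theorem}

We first show that constraints can be exempted from aggregation, using the classical idea of merging several equations into one. For a polytope $P\subseteq\R^p$ and an integer matrix $G$, define
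\[
\cl_k(P,G):=\bigcap_{\Lambda}\conv\{v\in P\cap\Z^p:\Lambda^TGv\geq0\},
\]
where $\Lambda$ ranges over the nonnegative matrices with $k$ columns. A \emph{linear family} is a family of polytopes $P_D=\{v:Fv\leq h^0+Dh^1\}$ with integer data, given with an integer $c$ such that $P_D\subseteq[-cD,cD]^p$ for all integers $D\geq1$.

\begin{lemma}\label{lem:face}
Given a linear family and $G$, one can compute in polynomial time a positive integer matrix $A$, integer vectors $b^0,b^1$ and an affine map $\varphi$ with the following property. For all $D,k\geq1$ and $v\in P_D$, the vector $b=b^0+Db^1$ is positive and
\[
v\in\cl_k(P_D,G)\quad\Longleftrightarrow\quad\varphi(v,D)\in\agg_k(Q_b).
\]
The dimensions of $A$ depend only on those of $F$ and $G$.
\end{lemma}
\begin{proof}
Let $w=\varphi(v,D)$ consist of $v+cD\one$, the slacks $h^0+Dh^1-Fv$, and one further coordinate defined by $\one^Tw=c'D$. Choose the integer $c'>0$ so large that this coordinate is nonnegative on $P_D$ for all $D$. Then $P_D\cap\Z^p$ corresponds bijectively to a set $\{w\in\Z^n_+:Ew=h\}$, where the first equation is $\one^Tw=c'D$. The system $Gv\geq0$ becomes $G'w\leq h'$. Here $E$ and $G'$ do not depend on $D$, while $h$ and $h'$ are affine in $D$.

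Add a large fixed multiple of the first equation to all other rows of both systems. This makes all coefficients and right-hand sides positive. Let $Ax\leq b$ consist of $Ew\leq h$ and $G'w\leq h'$.

On the affine space $Ew=h$, any $k$ aggregated inequalities reduce to $\Lambda^TGv\geq0$ for some $\Lambda\geq0$. This proves the forward implication.

Conversely, fix $\Lambda$. Let $\nu$ be a positive vector whose entries are linearly independent over $\Q$. Use $\Lambda$ on the rows of $G'$, and in each of the $k$ aggregations use the multipliers $t\nu$ on the rows of $E$, where $t>0$. As $A$ is positive, all integer points of the resulting relaxation lie in $[0,\|b\|_\infty]^n$. For large $t$, they therefore all satisfy $\nu^T(h-Ew)\geq0$, and equality forces $Ew=h$. The point $\varphi(v,D)$ satisfies this inequality with equality. If it lies in the integer hull, it is thus a convex combination of nonnegative integer points with $Ew=h$ and $\Lambda^T(h'-G'w)\geq0$.
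\end{proof}

Next, we introduce items and bins. A \emph{form} is a rational linear function on $\R^d$, which we identify with its coefficient vector. Let $C\subseteq\R^d_+$ be a rational polyhedral cone. Let $r\geq1$, and let $a_0,\ldots,a_r$ and $\Phi$ be forms such that
\begin{equation}\label{eq:order}
0\leq a_0\leq a_1\leq\dots\leq a_r\leq\tfrac54a_0
\quad\text{and}\quad\Phi\geq0\qquad\text{on }C.
\end{equation}
Once a point $\omega\in C$ is fixed, we use the same symbol for a form and its value at $\omega$. Put $R:=2(r+1)$ and $N:=4R+1$. The set of \emph{loads} is
\[
X:=\{x\in\Z^{r+1}:-D\leq x_0\leq2D,\ \ 0\leq x_j\leq2D\text{ for }j=1,\ldots,r\}.
\]
The \emph{size} of $x$ is $\sum_ja_jx_j$ and its \emph{count} is $\sum_jx_j$. Let $X(\delta)$ be the set of loads of size at most $\delta$. Let $\psi(\delta)$ be the largest count in $X(\delta)$, or $-\infty$ if this set is empty. Note that $\psi(\delta)\leq RD$, and that $\psi(\delta)\leq\delta$ when $a_0=1$.

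\begin{definition}
A \emph{test} is a triple $(\delta,\delta',\kappa)$ of two forms and an integer $0\leq\kappa\leq2R$. Given finitely many tests, a point $\omega\in C$ is \emph{accepting for $D$} if $a_0=1$, $\Phi>D$, and
\[
\psi(\delta)+\psi(\delta')\leq\kappa D-2\qquad\text{for every test.}
\]
\end{definition}

\begin{lemma}\label{lem:bins}
From $C$, the forms and the tests, one can compute a linear family of integral polytopes $P_D$, a matrix $G$ and a vector $v^\star(D)\in P_D$ of rational functions with the following property. For $D>N$, we have $v^\star(D)\notin\cl_1(P_D,G)$ if and only if some $\omega\in C$ is accepting for $D$.
\end{lemma}
\begin{proof}
A \emph{plan} is a list of $N$ forms, called its \emph{bins}. We use two groups of plans. The first group consists of
\[
\mathrm{I}=\left(\tfrac32a_0,\ldots,\tfrac32a_0\right)
\quad\text{and}\quad
\mathrm{II}=\left(-\Phi,\ \Phi+\tfrac32Na_0,\ 0,\ldots,0\right).
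\]
The second group consists of $(\Omega,0,\ldots,0)$ and of one plan for each test $(\delta,\delta',\kappa)$. That plan has $R$ bins $\delta$, $R$ bins $\delta'$, $\kappa$ bins $0$, and $2R+1-\kappa$ \emph{large} bins, each equal to
\[
\frac{\Omega-R\delta-R\delta'}{2R+1-\kappa}.
\]
Here $\Omega$ is a positive multiple of the sum of all coordinates, chosen so that every large bin is at least $2R\Phi$ on $\R^d_+$. Within each group, all plans have the same sum.

\emph{The polytope.} For a group of $q$ plans, introduce coordinates indexed by $\iota\in\{1,\ldots,N\}^q$. Label bin $i$ of plan $p$ by the indicator vector of $\{\iota:\iota_p=i\}$. The two groups use disjoint coordinates. If the bins of a group receive weights $\pi(p,i)$, the weighted sum of their labels has entry $\sum_p\pi(p,\iota_p)$ at $\iota$. This is independent of $\iota$ if and only if the weights are constant within each plan.

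Let $t$ be a common denominator of all forms involved. Let $Y$ be the set of vectors $(y,t\delta)$, one for each bin $\delta$ with label $y$. Define $P_D:=\conv Y\times\conv X$. The labels are distinct $0/1$ vectors, so the integer points of $P_D$ are exactly $Y\times X$. For each member $\omega$ of a finite set of integer generators of $C$, let $G$ have the row
\[
(y,\beta,x)\mapsto\omega^T\Big(\beta-t\sum_jx_ja_j\Big).
\]
Aggregating these rows amounts to choosing $\omega\in C$. A bin $\delta$ with load $x$ satisfies the aggregated inequality if and only if $x\in X(\delta)$.

\emph{The point.} The vectors of $Y$ belonging to a plan have an average that depends only on the group. Call these averages $m^1$ and $m^2$. Define
\[
W:=(2R+1)RD-R,\qquad \varepsilon:=\frac1{W+1},\qquad
\bar x:=\frac{1+1/N}{r+1}\,\one,
\]
\[
v^\star(D):=\big((1-\varepsilon)m^1+\varepsilon m^2,\ (1-\varepsilon)\bar x\big).
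\]
Note that $W>RD$. Fix $\omega\in C$. To each plan associate the Minkowski average $\frac1N\sum_\delta\conv X(\delta)$ over its bins, which is empty if some $X(\delta)$ is empty. Let $K_1$ and $K_2$ be the convex hulls of the unions of these sets over the first and the second group. By the property of the labels, a convex combination representing $v^\star(D)$ gives the two groups total weights $1-\varepsilon$ and $\varepsilon$, and is uniform within each plan. Conversely, all such weights reproduce the $Y$-part of $v^\star(D)$. Hence $v^\star(D)$ lies in the integer hull given by $\omega$ if and only if
\begin{equation}\label{eq:member}
\bar x\in K_1+\tfrac1WK_2.
\end{equation}
By scaling $\omega$, assume $a_0\in\{0,1\}$. We show that~\eqref{eq:member} fails exactly when $\omega$ is accepting.

\emph{Suppose that $\omega$ is accepting.} Every load has size at least $-D$, so $X(-\Phi)$ is empty and plan II contributes nothing. Since $\psi(3/2)\leq1$, all counts in $K_1$ are at most $1$. The total count in the bins of a test plan is at most
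\[
R(\kappa D-2)+(2R+1-\kappa)RD<W,
\]
and for the plan $(\Omega,0,\ldots,0)$ it is at most $RD<W$. So all counts in $K_2$ are below $W/N$. As $\bar x$ has count $1+1/N$, condition~\eqref{eq:member} fails.

\emph{Suppose that $\omega$ is not accepting.} The plan $(\Omega,0,\ldots,0)$ gives $0\in K_2$. There are three cases.

If $a_0=0$, then all sizes vanish, and plan I gives $\bar x\in\conv X=K_1$.

If $a_0=1$ and $\Phi\leq D$, fix $j$ and use plan II. Put $-\lceil\Phi\rceil e_0$ in its first bin, $\lceil\Phi\rceil e_0+(N+1)e_j$ in its second bin, and $0$ in the others. These are loads because $D>N$. They fit because $1+\frac54(N+1)\leq\frac32N$ for $N\geq9$. Thus $(1+1/N)e_j\in K_1$ for every $j$, and $\bar x\in K_1$.

In the remaining case, $a_0=1$, $\Phi>D$, and some test has $\psi(\delta)+\psi(\delta')\geq\kappa D-1$. The large bins exceed $2RD$, so they hold the load $2D\one$, of count $RD$. The plan of this test therefore gives a point $x'\in K_2$ of count at least $W/N$, with all entries at most $2D$. Then $\bar x-x'/W$ has count at most $1$, and its entries are at least $1/(r+1)-2D/W\geq0$. So it lies in $\conv\{0,e_0,\ldots,e_r\}$, which is contained in $K_1$ by plan I.
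\end{proof}

It remains to express a Diophantine system by tests.

\begin{lemma}\label{lem:arith}
Given $\Sigma$, one can compute a cone $C$, forms satisfying~\eqref{eq:order} and tests such that, for every $D\geq2$, some $\omega\in C$ is accepting for $D$ if and only if $\Sigma$ has a $D$-solution.
\end{lemma}
\begin{proof}
Let $r:=s+1$, $M:=4r^3$ and $K:=(r+1)^2+\frac14$. Let $L$ be a large integer, to be chosen depending only on $\Sigma$. The coordinates of $\R^d$ are $a_0,\ldots,a_r$, $\alpha_0,\ldots,\alpha_r$ and $\eta_1,\ldots,\eta_s$. For $j=0,\ldots,r$, define
\[
g_j:=2(a_0+\dots+a_{j-1})+a_j,\qquad
\Gamma_j:=2(\alpha_0+\dots+\alpha_{j-1})+\alpha_j.
\]
For $j=1,\ldots,s$, define
\begin{gather*}
\xi_j:=M(a_j-a_0)-ja_0,\qquad
\zeta_j:=M(\alpha_j-\alpha_0)-j\alpha_0,\\
\rho_j:=M(\eta_j-\zeta_j)-j\zeta_j.
\end{gather*}
These three forms are meant to equal $z_j/D$, $z_j$ and $z_j^2/D$. Finally, let $\tau:=\xi_1/L$ and $\Phi:=\alpha_0+\tau$.

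The cone $C\subseteq\R^d_+$ is defined by~\eqref{eq:order}, by
\[
\tau\geq0,\qquad 0\leq\zeta_j\leq\alpha_0-a_0,\qquad
\sum_{j=0}^rg_j=Ka_0,\qquad\sum_{j=0}^r\Gamma_j=K\alpha_0,
\]
and by one equation for each equation of $\Sigma$. A linear equation becomes $\sum_jc_j\zeta_j+c'a_0+c''\alpha_0=0$, and $z_l=z_j^2$ becomes $\xi_l=\rho_j$. The tests are
\begin{align}
&(\Gamma_j-\tau,\ \ \Gamma_j-\tau,\ \ 4j+2),&&j=0,\ldots,r,\label{eq:t0}\\
&(\Gamma_j+\eta_j-\tau,\ \ \Gamma_0-\zeta_j-\tau,\ \ 2j+2),&&j=1,\ldots,s,\label{eq:t1}\\
&(\Gamma_j-\eta_j-\tau,\ \ \Gamma_0+\zeta_j-\tau,\ \ 2j+2),&&j=1,\ldots,s.\label{eq:t2}
\end{align}
Let $a_0=1$. A load of given count and least size is obtained from $-De_0$ by adding the smallest items first. Hence, for $j=0,\ldots,r$ and integers $|n|\leq D$,
\begin{equation}\label{eq:psi}
\psi(\delta)\leq(2j+1)D+n-1\quad\Longleftrightarrow\quad\delta<Dg_j+na_j.
\end{equation}
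In particular, $\psi(\delta)=\lfloor\delta\rfloor$ for $0\leq\delta<2D$.

\emph{Suppose that $z$ is a $D$-solution.} Set $a_0=1$ and
\[
a_j=1+\frac{j+z_j/D}{M}\quad(1\leq j\leq s),\qquad
a_r=\frac54-\sum_{i=1}^s(2r-2i+1)(a_i-1).
\]
Then $\sum_jg_j=\sum_{i=0}^r(2r-2i+1)a_i=K$. Also $a_0\leq\dots\leq a_s\leq1+r/M$, and
\[
\tfrac54\geq a_r\geq\tfrac54-(r^2-1)r/M=1+r/M.
\]
Set $\alpha_j=Da_j$ and $\eta_j=z_ja_j$. The forms $\xi_j,\zeta_j,\rho_j$ take their intended values, so this point lies in $C$. Moreover, $\Gamma_j=Dg_j$ and $\tau=1/(LD)>0$. Hence $\Phi>D$, and~\eqref{eq:psi} with $n\in\{0,z_j,-z_j\}$ shows that all tests hold.

\emph{Suppose that $\omega$ is accepting.} The constants hidden in $O(\cdot)$ below are computable from $\Sigma$, and do not depend on $L$, $D$ or $\omega$.

By~\eqref{eq:t0} and~\eqref{eq:psi}, each number $\Gamma_j-Dg_j$ is less than $\tau$. Their sum is $K(\alpha_0-D)$, which exceeds $-K\tau$ because $\Phi>D$. Hence $|\Gamma_j-Dg_j|\leq(K+r)\tau$ for all $j$. Solving a triangular system gives $\alpha_j=Da_j+O(\tau)$, and so
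\begin{equation}\label{eq:zeta}
\zeta_j=D\xi_j+O(\tau).
\end{equation}
The equation $z_1=1$ now gives $1=\zeta_1=LD\tau+O(\tau)$. For large $L$, this implies $\tau\leq2/(LD)$. We choose $L$ so that every error term $O(\tau)$ below is less than $1/(2D)$ in absolute value.

Fix $j\in\{1,\ldots,s\}$. Let $\theta=D-\zeta_j+O(\tau)$ and $\theta'=D+\zeta_j+O(\tau)$ be the second entries of~\eqref{eq:t1} and~\eqref{eq:t2}. Since $0\leq\zeta_j\leq\alpha_0-1<D-1+\tau$, both lie in $(0,2D)$. Thus the integers
\[
n:=D-1-\lfloor\theta\rfloor,\qquad n':=\lfloor\theta'\rfloor-D+1
\]
have absolute value at most $D$, and
\[
n-O(\tau)<\zeta_j<n'+O(\tau).
\]
We have $\psi(\theta)=D-n-1$ and $\psi(\theta')=D+n'-1$. So the tests~\eqref{eq:t1} and~\eqref{eq:t2}, together with~\eqref{eq:psi}, give
\[
n'a_j-O(\tau)<\eta_j<na_j+O(\tau).
\]
The first chain implies $n\leq n'$, and the second implies $n'\leq n$. Call the common value $z_j$. Then
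\[
\zeta_j=z_j+O(\tau),\qquad\eta_j=z_ja_j+O(\tau),\qquad0\leq z_j<D.
\]
At $z$, the left-hand side of each linear equation of $\Sigma$ is an integer of size $O(\tau)$, so it vanishes. By~\eqref{eq:zeta}, $\xi_j=(z_j+O(\tau))/D$, and therefore
\[
\rho_j=z_j\xi_j+O(\tau)=z_j^2/D+O(\tau).
\]
So $\xi_l=\rho_j$ gives $|z_l-z_j^2|/D=O(\tau)<1/(2D)$, that is, $z_l=z_j^2$.
\end{proof}

Theorem~\ref{thm:dioph} follows from Lemmas~\ref{lem:face}, \ref{lem:bins} and~\ref{lem:arith}, with $w(D)=\varphi(v^\star(D),D)$ and $D_0=N+1$. Applied to systems not involving $D$, it has a further consequence. By Matiyasevich's theorem~\cite{Mat}, no algorithm can decide, given $A$, $b^0$, $b^1$ and $w(\cdot)$, whether $w(D)\in\agg(Q_{b^0+Db^1})$ for all large $D$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Manders and Adleman~\cite{MA} proved that it is NP-complete to decide, given positive integers $p,q,t$ in binary, whether $px^2+qy=t$ has a solution in positive integers $x,y$. Encode an instance by
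\[
h=(p+q)^2+p,\qquad D=(h+t)^2+h.
\]
The map $(u,v)\mapsto(u+v)^2+u$ is injective on $\Z_+^2$, so $D$ determines $p,q,t$. Let $\Sigma$ express these two equations together with
\[
(p+x^2)^2-p^2-(x^2)^2+(q+y)^2-q^2-y^2=2t.
\]
Its unknowns are $z_1$, $p$, $q$, $t$, $h$, $x$, $y$, $x-1$, $y-1$, and the squares that occur together with their arguments. In a solution we have $p,q\leq h$ and $x^2,y\leq t$, so all unknowns are at most $(h+t)^2<D$. Hence the instance is solvable if and only if $\Sigma$ has a $D$-solution. The system $\Sigma$ does not depend on the instance, and only finitely many instances have $D<D_0$. So Theorem~\ref{thm:dioph} gives coNP-hardness for a single positive matrix $A$.

Since $A$ is positive, the integer points of $Q_b^\lambda$ are determined by the signs of $\lambda^T(b-Az)$ for the integer points $z\in[0,\|b\|_\infty]^n$. Prescribing these signs is a system of linear conditions on $\lambda$, each of polynomial size. Every attainable pattern is therefore attained by some $\lambda\geq0$ of polynomial size~\cite[Chapter~10]{Schrijver}. Such a $\lambda$ certifies $w\notin\agg(Q_b)$, because membership in an integer hull can be tested in polynomial time in fixed dimension~\cite{Lenstra,GLS}. So the problem is in coNP.

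All these integer hulls have their vertices in the same box, so $\agg(Q_b)$ is defined by inequalities of polynomial size. The claim on optimization now follows from the equivalence of optimization and separation~\cite{GLS}.
\end{proof}

\bigskip
The next theorem shows where such behaviour can occur.

\begin{theorem}\label{thm:deep}
For every $A$ there is a number $\Delta$ such that, for all $b$, the sets $\agg(Q_b)$ and $\CG(Q_b)$ contain the same points $x\geq\Delta\one$.
\end{theorem}

We use two facts about a rational polyhedron $P$: the set $\CG(P)$ is a polyhedron, and $\CG(F)=\CG(P)\cap F$ for every face $F$~\cite[Section~23.1]{Schrijver}. The induction on faces below follows Schrijver, and a similar distinction between rational and irrational normals is used in~\cite{DDV}. A \emph{hemispace} is a convex set with convex complement. By the separation theorem, a hemispace other than $\emptyset$ and $\R^n$ lies between an open halfspace and its closure.

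\begin{lemma}\label{lem:hemi}
If a hemispace $H$ contains a rational polyhedron $P\subseteq\R^n$, then $\CG(P)\subseteq\conv(H\cap\Z^n)$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Suppose that $x\in\CG(P)$ is not in $\conv(H\cap\Z^n)$. Choose $a\neq0$ and $\beta$ with $\{z:a^Tz<\beta\}\subseteq H\subseteq\{z:a^Tz\leq\beta\}$.

If $a^Tx=\beta$, then $x\in\CG(F)$ for the face $F=\{z\in P:a^Tz=\beta\}$. The affine hull of $F$ is rational, and it contains an integer point since $\CG(F)\neq\emptyset$. The inductive hypothesis in this affine hull gives a contradiction.

So $a^Tx<\beta$. Some $c\neq0$ satisfies $c^Tz\leq c^Tx$ on $H\cap\Z^n$. Large multiples of any integer vector $z$ with $a^Tz<0$ lie in $H$, so $c^Tz\leq0$ for all such $z$. Hence we may take $c=a$. Then the group $a^T\Z^n$ misses the interval $(a^Tx,\beta)$, so it is discrete, and after scaling it equals $\Z$.

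Let $\gamma:=\lceil\beta\rceil-1$. The hyperplane $a^Tz=\gamma$ lies in $H$ and is the convex hull of its integer points, so $a^Tx>\gamma$. As $x\in\CG(P)$, the maximum of $a^Tz$ over $P$ is at least $\gamma+1$. Thus $\beta=\gamma+1$, and $H$ meets the hyperplane $a^Tz=\beta$. The intersection is a nonempty hemispace of this hyperplane, so it contains an integer point $z$. But then $a^Tz>a^Tx$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
It suffices to find $\Delta$ with the following property. For all $b\in\Z^m$ and $\lambda\geq0$, every $x\in\CG(\{z:Az\leq b\})$ is a convex combination of integer points $z$ with $\lambda^TAz\leq\lambda^Tb$ and $\|z-x\|_\infty\leq\Delta$. Indeed, these points are nonnegative when $x\geq\Delta\one$.

Suppose that $(b^t,\lambda^t,x^t)$ is a counterexample for $\Delta=t$, for each $t=1,2,\ldots$. After integer translations, $x^t\in[0,1]^n$, so the vectors $b^t$ are bounded below. Pass to a subsequence on which $b_i^t$ equals a constant $b_i$ for $i$ in some set $I$, and tends to infinity for $i\notin I$. Let
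\[
P:=\{z:A_iz\leq b_i\text{ for }i\in I\},\qquad
H_t:=\Big\{z:\sum_{i\in I}\lambda^t_i(b_i-A_iz)\geq0\Big\}.
\]
Fix a nonprincipal ultrafilter on the subsequence. Let $H$ be the set of points $z$ for which $\{t:z\in H_t\}$ belongs to it. Then $H$ is a hemispace containing $P$.

The polytope $\CG(P)\cap[0,1]^n$ contains every $x^t$. By Lemma~\ref{lem:hemi}, applied to its vertices, it lies in $\conv S$ for a finite set $S\subseteq H\cap\Z^n$. For infinitely many $t$ we have $S\subseteq H_t$. For all large $t$, the points of $S$ satisfy the rows outside $I$ and are within distance $t$ of $x^t$. This is a contradiction.
\end{proof}

\bigskip
We close this section with the $k$-aggregation closure. Here we fix the dimensions of the matrix but not its entries. We do not know whether a fixed matrix suffices when $k\geq2$.

\begin{theorem}\label{thm:k}
For every $k\geq1$ there are $m$ and $n$ such that it is coNP-complete to decide, given a positive $A\in\Z^{m\times n}$, $b$ and a rational point $w$, whether $w\in\agg_k(Q_b)$.
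\end{theorem}
\begin{proof}
Membership in coNP is shown as in Theorem~\ref{thm:hard}. For hardness, take the instance $(P_D,G,v^\star)$ underlying that theorem, and let $S$ be the set of integer points of $P_D$. Let $G$ have $\ell$ rows, and let $U\geq1$ be an integer bound on $\|Gv\|_\infty$ over $P_D$.

Take one group of plans $0,\ldots,k-1$ with two bins each, labelled as in Lemma~\ref{lem:bins}. Let $S'$ be the set of integer vectors $(y,v,t)$, with $t\in\Z^{\ell+k-1}$, of the following kinds:
\begin{itemize}
\item $y$ labels the first bin of plan $0$, $v\in S$ and $t=(Gv,U,\ldots,U)$;
\item $y$ labels the first bin of a plan $i\geq1$, $v\in S$ and $t=\one-2e_{\ell+i}$;
\item $y$ labels a second bin, $v=0$ and $0\leq t\leq2U\one$.
\end{itemize}
This is the set of integer points of a polytope $P'$ with a fixed number of inequalities. To obtain $P'$, restrict $y$ to the convex hull of the labels and $(v,t)$ to a bounding box, and relax the conditions of each bin by a large multiple of the Hamming distance from $y$ to its label. Let $G'(y,v,t):=t$ and $v':=\frac12(\one,v^\star,U\one)$.

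Fix $k$ aggregated inequalities, and say that a point of $S'$ \emph{survives} if it satisfies them. Points of the third kind always survive, and their convex combinations can complete any $t$ with $\|t\|_\infty\leq U$ to $U\one$. Hence $v'$ lies in the convex hull of the survivors if and only if $v^\star$ lies in the convex hull of the $v$-parts of the survivors of the first two kinds. In particular, $v'\in P'$.

Suppose that the multiplier $\mu$ shows $v^\star\notin\cl_1(P_D,G)$. Then the multipliers $(\mu,0),e_{\ell+1},\ldots,e_{\ell+k-1}$ show $v'\notin\cl_k(P',G')$.

Now suppose $v^\star\in\cl_1(P_D,G)$, and take any $k$ multipliers. If the first bin of some plan $i\geq1$ survives, we are done, since $v^\star\in\conv S$. Otherwise, for each $i\geq1$, one multiplier has its entry $\ell+i$ larger than the sum of its other entries. These $k-1$ multipliers are distinct, and none of them removes a point of the first kind. The remaining multiplier $(\mu,\mu')$ keeps all such points with $\mu^TGv\geq0$, and we are done again. So $v'\in\cl_k(P',G')$.

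Lemma~\ref{lem:face}, applied to the constant family $P'$, completes the reduction.
\end{proof}

\section{Covering Integer Programs}

In this section, $Q_b=\{x\in\R^n:x\geq0\text{ and }Ax\geq b\}$.

\begin{theorem}\label{thm:facets_cov}
Theorem~\ref{thm:facets} holds for covering integer programs, with the same matrix and with $b=(2B,\,4B-3)$.
\end{theorem}
\begin{proof}
Name the variables in the order $(u,z,x,y_2,y_1)$. Put $\sigma:=2u+2z+y_1+y_2-2B$, and keep $f=2z-2x-y_1$. The surpluses of the two rows are $\sigma$ and $3+2\sigma-2f-y_1-y_2$. So the aggregations are again given by~\eqref{eq:T}, and the proof of Lemma~\ref{lem:valid} applies as written.

In Lemma~\ref{lem:facet}, only the column $u$ of the table changes. Its entries become $B$, $B-2$, $B-1$, $B-1$, $B-i-1$ and $B-1$, which are nonnegative. In the last step, we lower $z$ and raise $u$ by the same amount. This keeps the point in the integer hull, because replacing $(u,z)$ by $(u+z,0)$ preserves $\sigma,x,y_1,y_2$ and does not increase $f$.
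\end{proof}

\begin{theorem}\label{thm:cov}
Theorems~\ref{thm:dioph}, \ref{thm:hard}, \ref{thm:deep} and~\ref{thm:k} hold for covering integer programs.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:face}, write $Gv\geq0$ as $G'w\geq h'$ before adding the multiple of the first equation, and take the system $Ew\geq h$, $G'w\geq h'$. Since $E$ is positive, only finitely many $w\in\Z^n_+$ have $\nu^T(Ew-h)<0$. For large $t$, all of them violate the aggregated inequalities, and the proof ends as before. Lemmas~\ref{lem:bins} and~\ref{lem:arith} and the construction in Theorem~\ref{thm:k} concern only the sets $\cl_k(P,G)$. This gives Theorem~\ref{thm:dioph} and the hardness of membership.

If $A$ is positive, every nonnegative point with a coordinate at least $\|b\|_\infty$ satisfies all rows. So an aggregation is again determined by its signs on the integer points of $[0,\|b\|_\infty]^n$. Its integer hull has its vertices in this box and has recession cone $\R^n_+$. Membership in coNP and the hardness of optimization follow as before.

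Finally, the proof of Theorem~\ref{thm:deep} makes no use of the signs of $A$ and $b$, so it applies to $-Ax\leq-b$.
\end{proof}

\end{document}
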